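# A Preconditioner of Nearly Matrix Multiplication Cost for Convex Quadratic Semidefinite Optimization with a Dominant Term

Claude

*Autonomous unpublished manuscript*

**Abstract.** In convex quadratic semidefinite optimization, the quadratic operator is often given as a sum of $l$ terms $H_i^TXH_i$ and can be evaluated by $2l$ matrix products. We ask whether the Newton system of an Interior Point Method (IPM), which has order $n^2$ unknowns, can be solved at a comparable cost. We consider self-adjoint operators in which an additional term dominates the others, with no assumption of commutativity, sparsity or low rank. If such an operator is positive definite, a randomized algorithm solves its linear equations in $\tilde O(ln^\omega)$ exact arithmetic operations. Here $\omega$ is the matrix multiplication exponent, and the conditioning enters only through logarithms. For a bounded number of equality constraints, a Nesterov–Todd direction then costs $\tilde O(\sqrt\chi\,ln^\omega)$, given the spectral decomposition of the scaling matrix. The number $\chi$ depends only on that matrix, and it stays bounded along the IPM if the problem has a strictly complementary solution. Removing the factor $\sqrt\chi$, even for two terms, would give a solver of the same speed for all linear matrix equations with a bounded number of terms.

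**Keywords:** Convex quadratic semidefinite optimization, Primal-dual interior-point methods, Multiterm matrix equation, Randomized preconditioner.

**Mathematics subject classification:** 90C22, 90C51, 65F45.

## 1. Introduction

The Convex Quadratic Semidefinite Optimization (CQSDO) problem and its dual are

$$(P)\qquad \min\ C\bullet X+\tfrac12X\bullet\Omega(X)\quad \text{s.t.}\quad A_i\bullet X=b_i\ \ (1\le i\le m),\quad X\succeq0,$$

$$(D)\qquad \max\ b^Ty-\tfrac12X\bullet\Omega(X)\quad \text{s.t.}\quad \sum_{i=1}^my_iA_i-\Omega(X)+S=C,\quad S\succeq0.$$

The matrices lie in the space $S^n$ of real symmetric $n\times n$ matrices, the $A_i$ are linearly independent, and $\Omega$ is a self-adjoint positive semidefinite operator on $S^n$.

Peyghami and Fathi Hafshejani [13] solve this pair in $O(\sqrt n\log n\log\frac n\epsilon)$ Newton steps, using a trigonometric kernel function. Following [10, 20], they take

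$$\Omega(X)=\sum_{i=1}^lH_i^TXH_i.\tag{1.1}$$

Their iteration bound makes no use of this form, and the cost of a step is not discussed. Yet for small $l$ the form (1.1) describes an operator with order $n^4$ entries by only $ln^2$ numbers. This suggests a question: *can a Newton step be computed in about the time needed to evaluate $\Omega$?*

Matrix equations with two terms can be solved in $O(n^3)$ operations by methods of Bartels–Stewart type [3, 15]. The barrier contributes one term, so this covers $l=1$, the case exploited by Toh, Tütüncü and Todd [18]. With more terms, elimination costs $O(n^{2\omega})$. The conjugate gradient method costs $\tilde O(ln^\omega\min\{\sqrt\kappa,n^2\})$ for condition number $\kappa$. Toh [17] constructed preconditioners for general CQSDO and analyzed their asymptotic spectra under nondegeneracy assumptions. Iterative and low-rank methods for multiterm equations are surveyed in [15]; see [4, 11] for recent work.

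The form (1.1) does not by itself make $\Omega$ positive semidefinite, as $H_1=\mathrm{diag}(1,-1)$ shows. A natural sufficient condition is that one term dominates the others.

**Definition 1.1.** A self-adjoint operator on $S^n$ is *dominant* if it is given as

$$\Omega(X)=\tfrac12(KX+XK)+\sum_{i=1}^l\sigma_iH_i^TXH_i,\qquad \sigma_i=\pm1,$$

where $K\in S^n$ and

$$K_0:=K-\tfrac12\sum_{i=1}^l(H_i^TH_i+H_iH_i^T)\succeq0 .$$

When $K$ is the identity and all $\sigma_i=1$, this is (1.1) with one extra term. The class contains the operators $X\mapsto X\pm\Phi(X)$, where $\Phi$ is a self-adjoint average of orthogonal conjugations. It also contains the Hessians of the objectives $\sum_i\|H_iX\pm XH_i-R_i\|^2$. Dominant operators can be singular or arbitrarily ill conditioned.

Our results are the following. The algorithms are randomized and work in exact arithmetic.

1. A positive definite dominant operator has a preconditioner with constant condition number that is built and applied in $\tilde O(ln^\omega)$ operations (Theorem 3.2). We know of no earlier method for this class with cost $n^{\omega+o(1)}$, or even $O(n^3)$, when $l$ is fixed and $\kappa$ is an arbitrary power of $n$.
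2. For dominant $\Omega$ and bounded $m$, a Newton direction costs $\tilde O(\sqrt\chi\,ln^\omega)$ operations once the scaling matrix is diagonalized (Theorem 4.1). On the central path, $\chi$ is at most one plus the condition number of $X+S$. Such directions preserve the iteration bound of [13] (Theorem 6.1).
3. Every nonsingular multiterm matrix equation reduces, to any accuracy, to a Newton system with $m=0$ and a dominant operator $X\mapsto X+HXH$ (Theorem 7.1). So the case of unrestricted $\chi$ is as hard as the general multiterm problem.

The first result is a matrix analogue of the theorem of Spielman and Teng [16] on diagonally dominant systems. Their theorem and its block version [8] do not give it, because the matrix of $\Omega$ is in general dense and not diagonally dominant.

We use several known ideas. The recursion through powers of a random walk generalizes an identity of Peng and Spielman [12]. Sparse substitutes for such powers appear in [5, 14], and the sampling of group elements in [1, 7]. Martingale decompositions of random walks on groups were used by Naor and Peres [9]. The new step is to control a second variance, called $\Lambda$ below. It grows by only an additive constant when the walk is raised to a power, so the same number of samples suffices at every level.

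Section 2 collects the tools, and Section 3 constructs the preconditioner. Section 4 applies it to the Newton system. The step size and the total cost are treated in Sections 5 and 6. Section 7 contains the reduction, and Section 8 concludes.

We write $E$ for the identity matrix and $I$ for the identity operator. The Frobenius norm is $\|\cdot\|$, the operator norm is $\|\cdot\|_2$, and $\|Z\|_{\mathcal M}^2=Z\bullet\mathcal M(Z)$. Eigenvalues are ordered as $\lambda_1\ge\dots\ge\lambda_n$. We assume $l\ge1$ and $n\ge2$, and fix $\omega>2$ such that matrices can be multiplied and inverted in $O(n^\omega)$ operations. Scalar square roots have unit cost. The symbol $\tilde O$ hides powers of the logarithms of the dimensions, the conditioning parameters, and the inverse accuracy and failure probability.

## 2. Preliminaries

A dominant operator is a sum of squares, in the following sense.

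**Lemma 2.1.** *Let $\Omega$ be dominant with $K\preceq E$. There are Hermitian matrices $J_1,\dots,J_{2l}$ with $\|J_a\|_2\le1$, signs $\sigma_a$, and a self-adjoint extension of $\Omega$ to $\mathbb C^{n\times n}$ such that*

$$\langle X,\Omega(X)\rangle=\tfrac12\sum_{a}\|J_aX+\sigma_aXJ_a\|^2+\tfrac12\|K_0^{1/2}X\|^2+\tfrac12\|XK_0^{1/2}\|^2.\tag{2.1}$$

*Moreover, $0\preceq\Omega\preceq2I$.*

*Proof.* Take the matrices $(H_i+H_i^T)/2$ and $\mathrm i(H_i-H_i^T)/2$, each with the sign $\sigma_i$. Then $\sum_aJ_a^2=K-K_0\preceq E$. Averaging $\Omega$ with its adjoint gives, on $S^n$,

$$\Omega(X)=\tfrac12(KX+XK)+\sum_a\sigma_aJ_aXJ_a .$$

This formula defines the extension, and (2.1) follows by expanding the squares. The right side of (2.1) is at most $\|K^{1/2}X\|^2+\|XK^{1/2}\|^2\le 2\|X\|^2$. □

**Theorem 2.1** (Matrix Freedman inequality, Corollary 1.3 in [19]). *Let $\xi_1,\dots,\xi_t$ be martingale differences in $\mathbb C^{N\times N}$ with $\|\xi_j\|_2\le R$. Suppose that $\sum_j\mathbb E_{j-1}\xi_j\xi_j^*$ and $\sum_j\mathbb E_{j-1}\xi_j^*\xi_j$ both have norm at most $v$. Then*

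$$\Pr\Big\{\Big\|\sum_j\xi_j\Big\|_2\ge x\Big\}\le2N\exp\Big(-\frac{x^2/2}{v+Rx/3}\Big).$$

In particular, let $G_1,\dots,G_r$ be independent copies of a random matrix $G$ with $0\preceq G\preceq bI$ and $\mathbb EG\preceq cI$. Taking $R=b$ and $v=rbc$ gives, for $0<x\le1$,

$$\Pr\Big\{\Big\|\frac1r\sum_aG_a-\mathbb EG\Big\|_2\ge xc\Big\}\le2N\exp\Big(-\frac{rx^2c}{3b}\Big).\tag{2.2}$$

We also use the standard bound for preconditioned conjugate gradients. If $c_1\mathcal M^{-1}\preceq\mathcal B\preceq c_2\mathcal M^{-1}$, then $O(\sqrt{c_2/c_1}\log\frac2\eta)$ applications of $\mathcal M$ and $\mathcal B$ solve $\mathcal M(Z)=R$ with relative error $\eta$ in the norm $\|\cdot\|_{\mathcal M}$.

## 3. The Preconditioner and Its Properties

We first work with unitary operators on an arbitrary space of dimension $N$. Let $\mathcal F=(g_1,\dots,g_s)$ be a list of them. A *random step* $g$ of $\mathcal F$ equals $I$ with probability $\frac12$, and equals each $g_a$ and each $g_a^*$ with probability $\frac1{4s}$. Put

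$$T=\mathbb Eg,\qquad L=I-T=\frac1{4s}\sum_{a=1}^s(g_a-I)^*(g_a-I).\tag{3.1}$$

Then $0\preceq T\preceq I$. When $L\succ0$, define

$$\beta=\max_a\|(g_a-I)L^{-1/2}\|_2,\qquad \Lambda=\big\|\mathbb E\,(g-I)L^{-1}(g-I)^*\big\|_2 .$$

Since $g_a^*-I=-g_a^*(g_a-I)$, the bound $\beta$ also applies to $g_a^*$. By (3.1),

$$\beta^2\le4s,\qquad\Lambda\le2s.\tag{3.2}$$

A *random word* of length $t$ is a product $w=g^{(1)}\cdots g^{(t)}$ of independent random steps. Its mean is $T^t$, and $w^*$ has the same distribution as $w$. Set

$$\hat L=I-T^t,\qquad Z(w)=(w-I)\hat L^{-1/2}.$$

**Lemma 3.1.** *If $L\succ0$, then:*

i) $\mathbb E\,Z(w)^*Z(w)=2I$;

ii) $\mathbb E\,Z(w)Z(w)^*\preceq(\Lambda+2)I$;

iii) *for every $x>0$,*

$$\Pr\Big\{\|Z(w)\|_2>\frac{x}{\sqrt t}+3\Big\}\le2N\exp\Big(-\frac{x^2/2}{t\max\{\Lambda,2\}+(\beta+1)x/3}\Big).$$

*Proof.* Part (i) follows from $\mathbb E(w-I)^*(w-I)=2\hat L$.

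Let $Y_j=(g^{(j)}-T)L^{-1/2}$. This is $(g^{(j)}-I)L^{-1/2}$ minus its mean $-L^{1/2}$. Hence

$$\mathbb EY_j=0,\qquad\|Y_j\|_2\le\beta+1,\qquad \mathbb EY_jY_j^*\preceq\Lambda I,\qquad\mathbb EY_j^*Y_j=I+T\preceq2I .$$

Since $T$ commutes with $L$, telescoping gives

$$\Xi:=(w-T^t)L^{-1/2}=\sum_{j=1}^t\xi_j,\qquad \xi_j=g^{(1)}\cdots g^{(j-1)}\,Y_j\,T^{t-j}.$$

The $\xi_j$ are martingale differences. The factor to the left of $Y_j$ is unitary, and the factor to its right is a deterministic contraction. Therefore

$$\|\xi_j\|_2\le\beta+1,\qquad\mathbb E_{j-1}\xi_j\xi_j^*\preceq\Lambda I,\qquad\mathbb E_{j-1}\xi_j^*\xi_j\preceq2I .$$

In particular, $\mathbb E\,\Xi\Xi^*\preceq t\Lambda I$.

For $0\le x<1$ we have $1-x^t\ge t(1-x)x^t$, and so

$$\hat L^{-1}\preceq t^{-1}L^{-1}+I.\tag{3.3}$$

Write $Z(w)=Z_0-\hat L^{1/2}$, where $Z_0=(w-T^t)\hat L^{-1/2}$ has mean zero. By (3.3),

$$Z_0Z_0^*\preceq t^{-1}\Xi\Xi^*+(w-T^t)(w-T^t)^*.\tag{3.4}$$

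The last term has mean $I-T^{2t}\preceq I$. Thus $\mathbb E\,Z(w)Z(w)^*=\mathbb EZ_0Z_0^*+\hat L\preceq(\Lambda+2)I$, which is (ii).

Inequality (3.4) also gives $\|Z(w)\|_2\le t^{-1/2}\|\Xi\|_2+3$. Theorem 2.1 now yields (iii). □

Fix an initial list of length $s$ with $L\succeq\gamma I$, where $0<\gamma\le\frac16$, and a failure probability $\zeta\in(0,1)$. The following parameters will be the same at all levels:

$$d=\Big\lceil\log_2\frac{sN}{\gamma\zeta}\Big\rceil\ge3,\qquad u=s+d,\qquad\nu=\frac1{4d},\qquad t=400d^2,\qquad r=10^6ud^4 .$$

**Lemma 3.2.** *Let $\mathcal F$ be a list of any length with $L\succeq\gamma I$, $\Lambda\le4u$ and $\beta\le35\sqrt{ud}$. Let $\mathcal F'$ consist of $r$ independent random words of length $t$, and denote its quantities by $L',\Lambda',\beta'$. With probability at least $1-(r+3)e^{-10d}$:*

i) $(1-\nu)\hat L\preceq2L'\preceq(1+\nu)\hat L$;

ii) $\Lambda'\le\frac{1+\nu}{1-\nu}(\Lambda+2)$;

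iii) $\beta'\le35\sqrt{ud}$;

iv) $\lambda_{\min}(L')\ge\min\{2\lambda_{\min}(L),\frac16\}$.

*Proof.* Use Lemma 3.1(iii) with $x=20\sqrt{tud}$. Since $\beta+1\le36\sqrt{ud}$, the denominator in the exponent is at most $4ut+12ut$. Since $\sqrt{ud}\ge3$, we get

$$\Pr\{\|Z(w)\|_2>21\sqrt{ud}\}\le2Ne^{-12.5d}\le e^{-10d}.$$

Call $w$ *good* if $\|Z(w)\|_2\le21\sqrt{ud}$. Then $w^*$ is good exactly when $w$ is. Put $\tilde Z(w)=Z(w)$ for good $w$, and $\tilde Z(w)=0$ otherwise. As $\hat L\succeq L$, we always have $\|Z(w)\|_2^2\le4/\gamma$. Lemma 3.1 therefore gives

$$\|\mathbb E\tilde Z^*\tilde Z-2I\|_2\le4\gamma^{-1}e^{-10d}\le\nu,\qquad\mathbb E\tilde Z\tilde Z^*\preceq(\Lambda+2)I .$$

Apply (2.2) with $b=441ud$ and $x=\nu/2$ to three random matrices:

- $\tilde Z(w)^*\tilde Z(w)$, with $c=2$;
- $\tilde Z(w)\tilde Z(w)^*$ and $\tilde Z(w^*)\tilde Z(w^*)^*$, with $c=\Lambda+2$.

Each failure probability is at most $2Ne^{-23d}\le e^{-10d}$. So, with the stated probability, all the sampled words $w_a$ are good and

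$$\Big\|\frac1r\sum_aZ(w_a)^*Z(w_a)-2I\Big\|_2\le2\nu,\tag{3.5}$$

$$\frac1{2r}\sum_a\big(Z(w_a)Z(w_a)^*+Z(w_a^*)Z(w_a^*)^*\big)\preceq(1+\nu)(\Lambda+2)I.\tag{3.6}$$

By (3.1), inequality (3.5) is (i). It implies $L'^{-1}\preceq\frac2{1-\nu}\hat L^{-1}$. Substituting this in the definition of $\Lambda'$ and using (3.6) gives (ii). In the same way, $\beta'^2\le\frac{2}{1-\nu}\,441ud\le35^2ud$, which is (iii).

Finally, let $\lambda=\lambda_{\min}(L)$. By (i) and (3.3),

$$\lambda_{\min}(L')\ge\frac{1-\nu}2\cdot\frac{t\lambda}{1+t\lambda}\ge\frac16\min\{t\lambda,1\},$$

and (iv) follows. □

**Theorem 3.1.** *Given the initial list, $O((s+d)d^7)$ products in the group that it generates suffice to construct a self-adjoint operator $B$ such that*

$$\tfrac18L^{-1}\preceq B\preceq\tfrac43L^{-1}$$

*with probability at least $1-\zeta$. Applying $B$ to a vector takes $O((s+d)d^7)$ applications of stored group elements or their adjoints, and as many vector operations.*

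*Proof.* Starting from $\mathcal F_0=\mathcal F$, form $\mathcal F_{j+1}=\mathcal F_j'$ for $0\le j<d$. This takes at most $drt$ products. As long as the conclusions of Lemma 3.2 hold, (3.2) gives

$$\Lambda_j\le\Big(\frac{1+\nu}{1-\nu}\Big)^j(2s+2j)\le4u,\qquad \beta_j\le35\sqrt{ud},\qquad L_j\succeq\min\{2^j\gamma,\tfrac16\}I .$$

Thus the lemma applies at every level. Using $u\le2^{d+1}$ and $d\ge3$, the total failure probability is at most $d(r+3)e^{-10d}\le2^{-d}\le\zeta$. At the last level, $\frac16I\preceq L_d\preceq I$.

Consider the polynomials

$$a(x)=\sum_{i=0}^{t-1}x^i,\qquad b(x)=\frac1t\sum_{i=0}^{t-1}\frac{1-x^i}{1-x}.$$

They are nonnegative on $[0,1]$ and satisfy

$$\frac1{1-x}=b(x)+\frac{a(x)^2}{t(1-x^t)}.\tag{3.7}$$

Define

$$B_d=I,\qquad B_j=b(T_j)+\frac1{2t}\,a(T_j)B_{j+1}a(T_j).$$

Suppose that $c_1L_{j+1}^{-1}\preceq B_{j+1}\preceq c_2L_{j+1}^{-1}$ with $c_1\le1\le c_2$. Then (3.7) and Lemma 3.2(i) give

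$$\frac{c_1}{1+\nu}L_j^{-1}\preceq B_j\preceq\frac{c_2}{1-\nu}L_j^{-1}.$$

At level $d$ we may take $c_1=\frac16$ and $c_2=1$. Both $(1+\nu)^d$ and $(1-\nu)^{-d}$ are at most $\frac43$, so $B=B_0$ has the stated bounds.

One application of $B_j$ uses one application of $B_{j+1}$ and at most $3t$ applications of $T_j$. The total is $O(drt)$ applications of group elements. □

We apply this theorem to the group of operators $X\mapsto UXW^*$, where $U$ and $W$ are unitary $n\times n$ matrices. Here $N=n^2$. However long a word is, it is stored as a single pair $(U,W)$. Hence a product and an application each cost $O(n^\omega)$.

**Theorem 3.2.** *Let $\Omega$ be dominant with $K\preceq E$, and let $\Omega\succeq\kappa^{-1}I$ on $S^n$ for a given $\kappa\ge1$. A randomized algorithm constructs a self-adjoint operator $\mathcal B$ on $S^n$ such that*

$$\tfrac1{256}\Omega^{-1}\preceq\mathcal B\preceq\tfrac43\Omega^{-1}$$

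*with probability at least $1-\zeta$. The construction and each application of $\mathcal B$ cost $O\big(l\,n^\omega\log^8(l\,n\kappa/\zeta)\big)$ operations. Consequently, $\Omega(X)=R$ can be solved to relative error $\eta$ in $\tilde O(ln^\omega)$ operations.*

*Proof.* Extend $\Omega$ as in Lemma 2.1. Put $\Omega_\kappa=\Omega+\kappa^{-1}I$ and $M=\frac12(K_0+\kappa^{-1}E)$.

Run the iteration $Y\leftarrow\frac12(Y+Y^{-1}M)$ from $Y=E$. On each eigenvalue it decreases to the square root, and the error is at least halved in every step. After $O(\log2\kappa)$ steps we have $0\prec Y\preceq E$ and $M\preceq Y^2\preceq4M$.

Consider the $s=2l+2$ pairs $(F,G)$ of Hermitian contractions given by $(J_a,-\sigma_aJ_a)$, $(Y,0)$ and $(0,Y)$. By (2.1),

$$\langle X,\Omega_\kappa X\rangle\le\sum_{(F,G)}\|FX-XG\|^2\le4\langle X,\Omega_\kappa X\rangle\qquad(X\in\mathbb C^{n\times n}).$$

For each pair, form the unitary Cayley transforms $U=2(E-\mathrm iF)^{-1}-E$ and $W=2(E-\mathrm iG)^{-1}-E$. Then

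$$UX-XW=2\mathrm i\,(E-\mathrm iF)^{-1}(FX-XG)(E-\mathrm iG)^{-1}.$$

The two inverses have singular values in $[2^{-1/2},1]$, so

$$\|FX-XG\|\le\|UXW^*-X\|\le2\|FX-XG\| .$$

The list of the operators $X\mapsto UXW^*$ therefore satisfies $\Omega_\kappa\preceq4sL\preceq16\,\Omega_\kappa$. Theorem 3.1 with $\gamma=1/(4s\kappa)$ gives

$$\tfrac1{128}\Omega_\kappa^{-1}\preceq\tfrac1{4s}B\preceq\tfrac43\Omega_\kappa^{-1}.$$

For $X\in S^n$, let $\mathcal B(X)$ be the symmetric part of $\mathrm{Re}\,B(X)/(4s)$. This operator is self-adjoint and has the same quadratic form on $S^n$ as $B/(4s)$. The operator $\Omega_\kappa$ preserves $S^n$, and $\Omega\preceq\Omega_\kappa\preceq2\Omega$ there. This proves the bounds on $\mathcal B$. The last claim follows from the conjugate gradient bound. □

## 4. The Newton System of the Primal-dual IPM

In Sections 4–6, $\Omega$ is dominant and may be singular. We scale the objective so that $K\preceq E$.

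A triple $(X,y,S)$ is *feasible* if it satisfies the constraints of $(P)$ and $(D)$, and *optimal* if in addition $X\bullet S=0$. Any two feasible triples satisfy

$$(X-X')\bullet(S-S')=(X-X')\bullet\Omega(X-X')\ge0.\tag{4.1}$$

The kernel function of [13] is

$$\psi(x)=\frac{x^2-1}2-\int_1^x\frac4{(1+z)^2}\tan^{2p}\Big(\frac\pi{2+2z}\Big)dz,\qquad p\ge1 .$$

For $X,S\succ0$ and $\mu>0$, let $P\succ0$ be the Nesterov–Todd scaling matrix, defined by $PSP=X$. Put

$$D=P^{1/2},\qquad V=\mu^{-1/2}D^{-1}XD^{-1}=\mu^{-1/2}DSD,\qquad\Psi(V)=Tr\,\psi(V).$$

With $D_X=\mu^{-1/2}D^{-1}\Delta XD^{-1}$ and $D_S=\mu^{-1/2}D\Delta SD$, the Newton system is

$$A_i\bullet\Delta X=0\ \ (1\le i\le m),\qquad\Delta S=\Omega(\Delta X)-\sum_i\Delta y_iA_i,\qquad D_X+D_S=-\psi'(V).\tag{4.2}$$

An *$\eta$-direction* satisfies the first two conditions exactly, together with

$$\|D_X+D_S+\psi'(V)\|\le\eta\|\psi'(V)\| .$$

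Let $\mathcal A(Z)=(A_i\bullet Z)_i$, $\mathcal Q(Z)=P^{-1}ZP^{-1}$ and $\mathcal M=\Omega+\mathcal Q$. Eliminating $\Delta S$ turns (4.2) into

$$\mathcal M(\Delta X)-\mathcal A^*\Delta y=R,\qquad\mathcal A(\Delta X)=0,\qquad R:=-\sqrt\mu\,D^{-1}\psi'(V)D^{-1}.\tag{4.3}$$

The operator $\mathcal M$ need not be dominant. The loss in replacing it by a dominant one is measured by

$$\chi=\max_{i,j}\frac{1+\lambda_i(P)\lambda_j(P)}{1+\lambda_j(P)^2}\ \ge1 .$$

**Lemma 4.1.** *Given the spectral decomposition of $P$, a randomized algorithm constructs a self-adjoint operator $\mathcal C$ such that, with probability at least $1-\zeta$,*

$$c_1\chi^{-1}\mathcal M^{-1}\preceq\mathcal C\preceq c_2\mathcal M^{-1},$$

*where $c_1,c_2>0$ are absolute constants. The construction and each application cost $\tilde O(ln^\omega)$, with conditioning parameter $\kappa=2+2\lambda_1(P)^2$.*

*Proof.* Let $\mathcal R=(I+\mathcal Q)^{-1}$ and $\mathcal G=I-\mathcal R$. Let $\mathcal K(Z)=\frac12(K_PZ+ZK_P)$, where $K_P=(E+P^2)^{-1}$. Write $\lambda_i=\lambda_i(P)$. In an eigenbasis of $P$, the operators $\mathcal G$ and $\mathcal K$ multiply the entry $(i,j)$ by

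$$\frac1{1+\lambda_i\lambda_j}\qquad\text{and}\qquad\frac12\Big(\frac1{1+\lambda_i^2}+\frac1{1+\lambda_j^2}\Big),$$

respectively. Hence $\mathcal R$ can be applied in $O(n^\omega)$ operations, and

$$\tfrac12(\Omega+\mathcal G)\preceq\Omega+\mathcal K\preceq\chi(\Omega+\mathcal G).\tag{4.4}$$

The operator $\frac12(\Omega+\mathcal K)$ is dominant, with $\frac12(K+K_P)\preceq E$ in place of $K$, and it is at least $\kappa^{-1}I$. Theorem 3.2 provides an operator $\mathcal B$ within constant factors of $(\Omega+\mathcal K)^{-1}$. Put $\mathcal C=\mathcal R+\mathcal R\mathcal B\mathcal R$.

The Woodbury identity gives

$$\big(\mathcal Q+\Omega(I+\Omega)^{-1}\big)^{-1}=\mathcal R+\mathcal R(\Omega+\mathcal G)^{-1}\mathcal R .$$

Since $0\preceq\Omega\preceq2I$, the left side lies between $\mathcal M^{-1}$ and $3\mathcal M^{-1}$. Comparing the right side with $\mathcal C$ by means of (4.4) finishes the proof. □

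**Theorem 4.1.** *Let $\Omega$ be dominant with $K\preceq E$, and let the spectral decomposition of $P$ and the matrix $\psi'(V)$ be given. With probability at least $1-\zeta$, an $\eta$-direction can be computed in*

$$\tilde O\big((m+\sqrt\chi)\,ln^\omega+\sqrt\chi\,mn^2+m^{\omega-1}n^2\big)\tag{4.5}$$

*operations. The hidden logarithms are those of $l$, $n$, $2+\lambda_1(P)$, $1/\eta$ and $1/\zeta$.*

*Proof.* We use projected conjugate gradients [6]. Compute the $m$ matrices $\mathcal C(A_i)$. Then form and invert $\mathcal A\mathcal C\mathcal A^*$ in $O(m^{\omega-1}n^2)$ operations. After this, the operator

$$\mathcal C_0=\mathcal C-\mathcal C\mathcal A^*(\mathcal A\mathcal C\mathcal A^*)^{-1}\mathcal A\mathcal C$$

can be applied in $\tilde O(ln^\omega+mn^2)$ operations.

The exact $\Delta X$ minimizes $\frac12\|Z\|_{\mathcal M}^2-R\bullet Z$ on $\ker\mathcal A$. For the inner product defined by $\mathcal C^{-1}$ on this subspace, the gradient is $\mathcal C_0(\mathcal M(Z)-R)$, and the Hessian has condition number $O(\chi)$. Thus $O(\sqrt\chi\log\frac2{\eta'})$ iterations give $Z\in\ker\mathcal A$ with

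$$\|Z-\Delta X\|_{\mathcal M}\le\eta'\|\Delta X\|_{\mathcal M}\le\eta'\|R\|_{\mathcal M^{-1}}\le\eta'\|DRD\| .$$

Choose $z\in\mathbb R^m$ to minimize the $\mathcal C$-norm of $F=\mathcal M(Z)-\mathcal A^*z-R$. This uses the inverse already computed. Comparison with the exact $\Delta y$ gives $\|F\|_{\mathcal C}\le\|\mathcal M(Z-\Delta X)\|_{\mathcal C}$. Since $\mathcal M\preceq\kappa\mathcal Q$, with $\kappa$ as in Lemma 4.1,

$$\|DFD\|=\|F\|_{\mathcal Q^{-1}}\le\sqrt\kappa\,\|F\|_{\mathcal M^{-1}}=O(\sqrt{\kappa\chi})\,\eta'\|DRD\| .$$

For the direction $(Z,z,\Omega(Z)-\mathcal A^*z)$ we have $D_X+D_S+\psi'(V)=\mu^{-1/2}DFD$. Also $\|DRD\|=\sqrt\mu\,\|\psi'(V)\|$ and $\chi\le\kappa$. It therefore suffices to take for $\eta'$ a small constant multiple of $\eta/\kappa$. □

The next lemma relates $\chi$ to the iterate.

**Lemma 4.2.** *Let $(X,y,S)$ be feasible with $X,S\succ0$. Let $(X^*,y^*,S^*)$ be optimal with $X^*+S^*\succeq\gamma_*E$, where $\gamma_*\ge0$. Then $\lambda_1(P)\le\lambda_1(X)/(\sqrt\mu\,\lambda_n(V))$, and*

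$$\chi\le1+\lambda_1(P)\min\Big\{\frac12,\ \frac{\sqrt\mu\,\lambda_1(V)}{\lambda_n(X+S)},\ \frac{\sqrt\mu\,\|V\|^2}{\gamma_*\lambda_n(V)}\Big\}.$$

*For $\gamma_*=0$ the last entry is omitted, and no optimal triple is needed.*

*Proof.* Let $\phi=\max_j\lambda_j/(1+\lambda_j^2)$, where $\lambda_j=\lambda_j(P)$. Then $\chi\le1+\lambda_1\phi$ and $\phi\le\frac12$. The definition of $V$ gives

$$\lambda_n(V)P\preceq\mu^{-1/2}X\preceq\lambda_1(V)P,\qquad\lambda_n(V)P^{-1}\preceq\mu^{-1/2}S\preceq\lambda_1(V)P^{-1}.$$

This proves the bound on $\lambda_1(P)$. It also yields the second entry of the minimum, because $\phi=1/\lambda_n(P+P^{-1})$.

Let $z$ be a unit eigenvector of $P$ for an eigenvalue $\lambda_j$ attaining $\phi$. Both $\lambda_j$ and $\lambda_j^{-1}$ are at least $\phi$. By (4.1),

$$\begin{aligned}\mu\|V\|^2=X\bullet S&\ge X\bullet S^*+S\bullet X^*\\&\ge\sqrt\mu\,\lambda_n(V)\big(\lambda_jz^TS^*z+\lambda_j^{-1}z^TX^*z\big)\ge\sqrt\mu\,\lambda_n(V)\,\phi\,\gamma_* .\end{aligned}$$

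This gives the third entry. □

On the central path $V=E$, so $\chi\le1+\lambda_1(X)/\lambda_n(X+S)$.

We use these directions in the large-update method of [13], with $p=\lceil\log_2n\rceil$ and threshold $2n$.

**Algorithm 1.**

> **Input:** a feasible triple with $X^0,S^0\succ0$, a value $\mu^0$ with $\Psi(V)\le2n$, and an accuracy $\epsilon\le\mu^0$.
>
> Set $\mu:=\mu^0$. While $n\mu>\epsilon$:
>
> 1. Set $\mu:=\mu/2$.
> 2. While $\Psi(V)>2n$, compute a $\frac12$-direction by Theorem 4.1 and move along it with the step size of Lemma 5.1.

## 5. A Step Size for Inexact Directions

This section adapts the usual estimate [2, 13] to inexact directions. We need two facts from [13, Lemma 3.2 and Section 5]. First, $\psi''$ is positive and decreasing. Second, if a step of size $\alpha$ keeps $X$ and $S$ positive definite, then the new matrix $V_+$ satisfies

$$\Psi(V_+)-\Psi(V)\le f_1(\alpha):=\tfrac12\big(\Psi(V+\alpha D_X)+\Psi(V+\alpha D_S)\big)-\Psi(V).$$

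Let $\delta=\frac12\|\psi'(V)\|$, and let $\rho$ be the inverse of $-\frac12\psi'$ on $(0,1]$. The default step size of [13] is $\tilde\alpha=1/\psi''(\rho(2\delta))$.

**Lemma 5.1.** *Along a $\frac12$-direction, the step $\alpha=\frac29\tilde\alpha$ keeps $X$ and $S$ positive definite and decreases $\Psi$ by at least $\frac19\tilde\alpha\delta^2$.*

*Proof.* The first two conditions in (4.2) imply $D_X\bullet D_S\ge0$. Hence

$$\|D_X\|^2+\|D_S\|^2\le\|D_X+D_S\|^2\le9\delta^2,\qquad f_1'(0)=\tfrac12\psi'(V)\bullet(D_X+D_S)\le-\delta^2 .$$

We have $\lambda_n(V)\ge\rho(\delta)$, and the mean value theorem gives $\rho(\delta)-\rho(2\delta)\ge2\delta\tilde\alpha$. So for $0\le\alpha\le\frac29\tilde\alpha$, all eigenvalues of $V+\alpha D_X$ and $V+\alpha D_S$ are at least $\rho(2\delta)>0$.

The eigenvalues of the Hessian of $\Psi$ are divided differences of $\psi'$. At these matrices they are therefore at most $1/\tilde\alpha$. It follows that

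$$f_1(\alpha)\le-\alpha\delta^2+\frac{9\alpha^2\delta^2}{4\tilde\alpha}.$$

At $\alpha=\frac29\tilde\alpha$ the right side equals $-\frac19\tilde\alpha\delta^2$. □

## 6. Arithmetic Complexity

As in [13], each step needs $O(1)$ spectral decompositions of order $n$ and $O(n)$ evaluations of scalar functions derived from $\psi$. We count these separately from the arithmetic operations.

**Theorem 6.1.** *Let $\Omega$ be dominant with $K\preceq E$. With probability at least $1-\zeta$, Algorithm 1 reaches a feasible triple with $X\bullet S=O(\epsilon)$ after*

$$O\Big(\sqrt n\log n\log\frac{n\mu^0}\epsilon\Big)$$

*steps. If $\lambda_1(X)\le\Gamma$ at the iterates and $\gamma_*$ is as in Lemma 4.2, then every step has the cost (4.5) with*

$$\lambda_1(P)=O\big(\Gamma\sqrt{n/\epsilon}\big),\qquad\chi=O\Big(1+\Gamma\min\Big\{\frac n{\gamma_*},\sqrt{\frac n\epsilon}\Big\}\Big).$$

*One can always take $\Gamma=O(n\mu^0/\lambda_n(S^0))$. In particular, $\chi$ is bounded independently of $\epsilon$ when a strictly complementary solution exists.*

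*Proof.* In [13, Lemma 5.6 and Section 6], the direction enters only through the decrease $\tilde\alpha\delta^2$. By Lemma 5.1, the same argument gives the stated number of steps, with a larger constant. It also gives $\Psi(V)=O(n)$ throughout. We use fresh random choices in each step and divide $\zeta$ by the bound on the number of steps.

From $\psi(x)\ge\frac12(x-1)^2$ we get $\|V\|^2=O(n)$. Thus $X\bullet S=\mu\|V\|^2=O(\epsilon)$ at termination.

By [13, Lemma 3.1], $\tan\frac\pi{2+2z}\ge\frac1{\pi z}$ on $(0,1]$. Integrating over $[x,2x]$ gives

$$\psi(x)\ge-\tfrac12+\tfrac1{2\pi}(2\pi x)^{1-2p}\qquad(0<x\le\tfrac12).$$

Since $2p-1\ge\log_2n$ and $\Psi(V)=O(n)$, we obtain $1/\lambda_n(V)=O(1)$. Also $\mu\ge\epsilon/(2n)$ at every step. Lemma 4.2 now gives the bounds on $\lambda_1(P)$ and $\chi$.

Finally, (4.1) gives $X\bullet S^0\le X\bullet S+X^0\bullet S^0=O(n\mu^0)$, which yields the value of $\Gamma$. □

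For operators of the form (1.1) and no equality constraints, the starting point and the bound can be made explicit.

**Corollary 6.1.** *Let $m=0$, $\|C\|_2\le1$ and $0<\epsilon\le1$. Let $\Omega(X)=X+\sum_{i=1}^lH_i^TXH_i$ be dominant with $K=E$. Suppose that an optimal pair satisfies $X^*+S^*\succeq\gamma_*E$, where $0\le\gamma_*\le1$. With probability at least $1-\zeta$, a feasible pair with duality gap $O(\epsilon)$ is found in*

$$\tilde O\Big(ln^{\omega+1/2}\min\big\{(n/\gamma_*)^{1/2},\,(n/\epsilon)^{1/4}\big\}\Big)$$

*operations and $\tilde O(\sqrt n)$ spectral decompositions of order $n$.*

*Proof.* The proof of Lemma 2.1 shows that $E\preceq\Omega(E)\preceq2E$. Take $X^0=2E$, $S^0=C+2\Omega(E)$ and $\mu^0=2$. Then the eigenvalues of $V^2$ lie in $[1,5]$, so $\Psi(V)\le2n$.

At every iterate,

$$X\preceq\Omega(X)=S-C\preceq\mu\lambda_1(V)^2X^{-1}+E .$$

Hence $\lambda_1(X)\le1+\sqrt\mu\,\lambda_1(V)$, and so $\lambda_1(P)=O(\mu^{-1/2}+\sqrt n)$. Lemma 4.2 gives $\chi=O(\min\{n/\gamma_*,\sqrt{n/\epsilon}\})$. Now multiply (4.5) by the number of steps. □

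For fixed $l$ and $\gamma_*>0$, the operation count for the whole run is $\tilde O(n^{\omega+1})$, however ill conditioned $\Omega$ is. With $\omega<3$ and $\epsilon$ an inverse power of $n$, this is asymptotically smaller than the number of entries of a single Newton matrix.

## 7. The Dependence on $\chi$

We now show that, when $\chi$ is unrestricted, two terms in $\Omega$ already capture all multiterm equations.

**Theorem 7.1.** *Let $\mathcal T(Y)=\sum_{i=1}^kM_iYN_i$ be an invertible operator on $\mathbb R^{n\times n}$. Assume $\|M_i\|_2,\|N_i\|_2\le1$ and $\|\mathcal T^{-1}\|_2\le\kappa$, where $\kappa\ge2$. Let $F\in\mathbb R^{n\times n}$, $0<\eta<1$ and $n'=2(k+1)n$. In $O(n'^{\,\omega})$ operations one can form an equation*

$$Z+HZH+P^{-1}ZP^{-1}=R\qquad\text{on }S^{n'}\tag{7.1}$$

*with the following properties:*

i) *$H$ is diagonal and $\|H\|_2\le1$;*

ii) *$P\succ0$ and $\log(\|P\|_2+\|P^{-1}\|_2)=O(k\log(k\kappa/\eta))$;*

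iii) *a known scalar multiple $Y$ of one block of the solution satisfies $\|\mathcal T(Y)-F\|\le\eta\|F\|$.*

*Proof.* Put $M_0=-\sum_{i\ge1}M_i$ and $N_0=0$. Let $\mathbf M$ be the block row $(M_0,\dots,M_k)$. Let $\mathbf N$ be the block column of the $N_i$, and $\mathbf J$ the block column of $k+1$ identity matrices. Let $\Pi=E-\mathbf J\mathbf J^T/(k+1)$. Then $\mathbf M\mathbf J=0$ and $\Pi\mathbf J=0$.

For a parameter $0<\nu<1$, set $W=\mathrm{diag}(\nu^{2i}E)_{i=0}^k$ and

$$Q_1=\mathbf M^T\mathbf M+\nu\Pi+\nu^3E,\qquad Q_2=\mathbf N\mathbf N^T+\nu^{-2}\mathbf J\mathbf J^T+\nu E .$$

On block matrices $U=(U_{ij})_{i,j=0}^k$, consider the positive definite operator

$$\mathcal N(U)=\nu WUW^{-1}+\nu W^{-1}UW+Q_1UQ_2 .$$

Its quadratic form is

$$q(U)=\nu\sum_{i,j}\big(\nu^{2(i-j)}+\nu^{2(j-i)}\big)\|U_{ij}\|^2+Tr(U^TQ_1UQ_2).$$

The trace expands into nine nonnegative terms, among them $\|\mathbf MU\mathbf N\|^2$ and $\nu^{-1}\|\Pi U\mathbf J\|^2$. Let $\mathcal S$ be the Schur complement of $\mathcal N$ on the block $U_{00}$, so that

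$$Y\bullet\mathcal S(Y)=\min\{q(U):U_{00}=Y\}.$$

We compare $\mathcal S$ with $\mathcal T^*\mathcal T$. Below, $c$ denotes quantities bounded by a fixed polynomial in $k$.

For $U=\mathrm{diag}(Y,\dots,Y)$ we have $\mathbf MU\mathbf J=0$, $\Pi U\mathbf J=0$ and $\mathbf MU\mathbf N=\mathcal T(Y)$. All remaining terms have coefficients at most $2\nu$. Hence

$$Y\bullet\mathcal S(Y)\le\|\mathcal T(Y)\|^2+c\nu\|Y\|^2\le(1+c\nu\kappa^2)\|\mathcal T(Y)\|^2 .$$

Conversely, let $U$ be any block matrix with $U_{00}=Y$. Both the off-diagonal part of $U$ and the matrix $\Pi U\mathbf J$ have norm at most $\sqrt{\nu q(U)}$. So the block diagonal part $U_d$ satisfies $\|\Pi U_d\mathbf J\|\le c\sqrt{\nu q(U)}$. The blocks of $\Pi U_d\mathbf J$ are the deviations of the $U_{ii}$ from their mean. It follows that $\|U-\mathrm{diag}(Y,\dots,Y)\|\le c\sqrt{\nu q(U)}$, and therefore

$$\|\mathcal T(Y)\|\le\|\mathbf MU\mathbf N\|+c\sqrt{\nu q(U)}\le(1+c\sqrt\nu)\sqrt{q(U)} .$$

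Taking for $\nu$ a sufficiently high fixed power of $\eta/(k\kappa)$, we obtain

$$(1-\tfrac\eta2)\,\mathcal T^*\mathcal T\preceq\mathcal S\preceq(1+\tfrac\eta2)\,\mathcal T^*\mathcal T .$$

Let $R_0$ have $\mathcal T^*(F)$ in block $(0,0)$ and zeros elsewhere. The solution of $\mathcal N(U)=R_0$ has $U_{00}=\mathcal S^{-1}\mathcal T^*(F)$, so $\|\mathcal T(U_{00})-F\|\le\eta\|F\|$.

It remains to put this equation in the form (7.1). Define

$$G_1=\mathrm{diag}(\nu W,W^{-1}),\qquad G_2=\mathrm{diag}(\nu W^{-1},W),\qquad G_3=\mathrm{diag}(Q_1,Q_2).$$

The operator $X\mapsto\sum_jG_jXG_j$ on $S^{n'}$ acts on the upper right block as $\mathcal N$. With $G_\pm=(G_1\pm G_2)/\sqrt2$, its first two terms add up to $G_+XG_++G_-XG_-$. The substitution $Z=G_+^{1/2}XG_+^{1/2}$ gives (7.1), with

$$H=G_+^{-1}G_-,\qquad P=G_+^{1/2}G_3^{-1}G_+^{1/2},\qquad R=G_+^{-1/2}\begin{pmatrix}0&R_0\\R_0^T&0\end{pmatrix}G_+^{-1/2}.$$

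Properties (i) and (ii) are read off from these formulas. Property (iii) holds because $G_+$ is scalar on each block of order $n$. □

The operator $\Omega(X)=X+HXH$ is dominant, and (7.1) is one of its Newton systems. To see this, note that $\psi'$ maps $(0,\infty)$ onto $\mathbb R$. So we can take $\mu=1$, choose $V\succ0$ with $\psi'(V)=-DRD$, and set

$$X=DVD,\qquad S=D^{-1}VD^{-1},\qquad C=S-\Omega(X).$$

Scaling $R$ down makes $\Psi(V)$ as small as desired. By (ii) and the form of $G_+$, it is enough to solve (7.1) to $O(k\log(k\kappa/\eta))$ digits. Consequently, Theorem 4.1 without the factor $\sqrt\chi$ would solve every nonsingular equation with a bounded number of terms in $\tilde O(n^\omega)$ operations and one spectral decomposition.

## 8. Conclusion

A positive definite dominant operator can be inverted, up to logarithmic factors, at the cost of evaluating it. The same holds for the Newton system of a CQSDO problem with a dominant operator when $m$ and $\chi$ are bounded. For unrestricted $\chi$, the question contains the general multiterm matrix equation, which we leave open.

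The results are worst-case operation counts in exact arithmetic. The constants and the powers of the logarithms are large, and we have not studied rounding errors or practical performance.
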